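# STRONG APPROXIMATION FOR THE BALLS OF AN ARBITRARY NORM, VIA WET PARTS

Claude

*Autonomous unpublished manuscript*

Let $K$ be a convex body in $\mathbb R^d$, $d\ge2$, and let $Z_n$ be the empirical process of $n$ independent uniform points of the unit cube, indexed by the sets $z+sK$ with $0<s\le1$. Massart's theorem approximates $Z_n$ by a Brownian bridge with exponent $1/(2d)$, and by a theorem of Beck this exponent is optimal for the Euclidean ball.

We find the optimal rate for every $K$, up to a power of $\log n$. Let $w(\varepsilon)$ be the volume of the union of the caps of $K$ of volume at most $\varepsilon$, and let $\varepsilon_n$ be the largest solution of $w(\varepsilon)=n\varepsilon^2$. Then the rate is $\sqrt{w(\varepsilon_n)}$. The lower bound already holds for the translates of $K$, and the upper bound holds in Kiefer form. Hence Massart's exponent cannot be improved for any body of positive affine surface area, whereas every exponent in $[1/(2d),1/2]$ is the optimal one for the balls of radius at most 1 of some norm.

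*Key words and phrases.* Brownian bridge, empirical process, invariance principle, lower bound, floating body, Macbeath region.

## 1. Introduction.

*Definitions and notation.* Throughout, $d\ge2$ and $x_1,x_2,\dots$ are independent points with the uniform law $P$ on $[0,1]^d$. The underlying space $(\Omega,\Pr)$ also carries a uniform variable independent of them. We set $Z_n=n^{-1/2}\sum_{j\le n}(\delta_{x_j}-P)$ and $Lx=\log\max(x,e)$. The supremum of $f$ over $\mathscr S$ is written $\bigvee_{\mathscr S}f$, and $|A|$ is the Lebesgue measure of $A$.

By a *bridge* indexed by a class $\mathscr S$ we mean a centered Gaussian process with covariance $P(S\cap S')-P(S)P(S')$ whose paths are uniformly continuous for the pseudometric $P(S\triangle S')$.

DEFINITION 1. The *strong invariance principle* holds for $\mathscr S$ with rate $b_n$ if there are bridges $B^{(n)}$ with $\bigvee_{\mathscr S}|Z_n-B^{(n)}|=O(b_n)$ a.s. It holds in *Kiefer form* if one can take $B^{(n)}=n^{-1/2}\sum_{j\le n}B_j$ with independent bridges $B_j$.

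Let $K$ be a compact convex set with nonempty interior. After a translation, $[-1/R,1/R]^d\subset K\subset[-R,R]^d$ for some $R\ge1$. The letters $c,C,\varepsilon_0,n_0$ denote positive constants that depend only on $d$ and $R$; the first two may change from line to line. We study the classes

$$\mathscr S(K)=\{z+sK:\ z\in\mathbb R^d,\ 0<s\le1\},\qquad \mathscr T(K)=\{z+K:\ z\in\mathbb R^d\}.$$

When $K=-K$, these are the balls of radius at most 1, and of radius exactly 1, of a norm.

*Some bibliography.*

**1.1. Upper bounds.** Massart (1989) obtained the rate $n^{-1/(2d)}(Ln)^{3/2}$ for Vapnik–Červonenkis (VČ) classes satisfying his uniform Minkowski condition, and the exponent $1/(2d+2)$ in Kiefer form. His Example 1 includes the balls of any norm in the plane and of any polynomial norm in $\mathbb R^d$. For a general $K$, his result under bracketing conditions gives every exponent below $1/(2d)$. Rio (1994) lowered the logarithmic factor to $\sqrt{Ln}$; see also Koltchinskii (1994) and Cattaneo and Yu (2024). In these results the exponent does not depend on the shape of $K$. Yet the shape matters, since for a square Tusnády (1977) gives the rate $n^{-1/2}(Ln)^2$.

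**1.2. Lower bounds.** Beck (1985) proved that the exponent $1/(2d)$ is optimal for Euclidean balls, and for half-planes when $d=2$. For quadrants he obtained $n^{-1/2}(Ln)^{(d-1)/2}$. Huang, Lin, Wang and Pang (2026) prove the lower bound $n^{-1/2}(Ln)^{d-3/2}$ for quadrants in mean square, and deduce bounds in supremum norm from small ball estimates.

**1.3. Irregularities of distribution.** For deterministic point sets, the influence of the shape of a planar body was studied by Beck (1988), through inscribed polygons, and by Brandolini and Travaglini (2022), through lengths of chords. We know of no earlier work that determines the rate of Gaussian approximation for a general convex body, even in the plane.

*Statement of results.* The answer involves a classical object of convex geometry.

DEFINITION 2. For $x\in K$, let $v(x)$ be the least volume of the intersection of $K$ with a closed half-space containing $x$. The *wet part* of $K$ at level $\varepsilon$ is $\{x\in K:v(x)\le\varepsilon\}$, and $w(\varepsilon)$ is its volume. We set

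$$\varepsilon_n=\sup\{\varepsilon>0:\ w(\varepsilon)\ge n\varepsilon^2\},\qquad r_n=r_n(K)=\sqrt n\,\varepsilon_n .$$

The function $w$ is nondecreasing, and $\varepsilon\le w(\varepsilon)\le|K|$ for $\varepsilon\le|K|$. So for $n\ge1/|K|$,

$$w(\varepsilon_n)=n\varepsilon_n^2=r_n^2,\qquad 1/n\le\varepsilon_n\le(|K|/n)^{1/2}. \tag{1.1}$$

THEOREM 1 (Lower bound). *Let $K$ be any convex body and $n\ge n_0$.*

(i) *For any bridge $B$ on $\Omega$ indexed by $\mathscr S(K)$, outside an event of probability at most $n^{-n}$,*
$$\bigvee_{\mathscr S(K)}|Z_n-B|\ge c\,r_n(Ln)^{-1/2}.$$

(ii) *The same holds for $\mathscr T(K)$, with $(Ln)^{-d-1/2}$ in place of $(Ln)^{-1/2}$.*

THEOREM 2 (Kiefer-type approximation). *Let $K$ be any convex body and $n\ge n_0$. There are independent bridges $B_1,\dots,B_n$ indexed by $\mathscr S(K)$ such that*

$$\Pr{}^*\Big(\max_{k\le n}\bigvee_{\mathscr S(K)}\Big|\sqrt k\,Z_k-\sum_{j\le k}B_j\Big|>C\sqrt n\,r_n(Ln)^5\Big)\le Cn^{-2},$$

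*where $\Pr^*$ is outer probability.*

COROLLARY 1. *The strong invariance principle holds for $\mathscr S(K)$ with rate $r_n(Ln)^5$, and in Kiefer form with rate $r_n(Ln)^6$. It fails for $\mathscr S(K)$ with any rate $o(r_n(Ln)^{-1/2})$, and for $\mathscr T(K)$ with any rate $o(r_n(Ln)^{-d-1/2})$.*

Let $a(K)$ be the supremum of the numbers $a$ for which the strong invariance principle holds for $\mathscr S(K)$ with rate $n^{-a}$. By Corollary 1,

$$a(K)=\liminf_{n\to\infty}\frac{\log(1/r_n)}{\log n},$$

and the value is the same for $\mathscr T(K)$ and for the Kiefer form. Recall that the affine surface area of $K$ is $\int_{\partial K}\kappa^{1/(d+1)}$, where $\kappa$ is the Gauss curvature, defined almost everywhere.

COROLLARY 2.

(a) *Always $1/(2d)\le a(K)\le1/2$. If $K$ has positive affine surface area, then $r_n\asymp n^{-1/(2d)}$. If $K$ is a polytope, then $r_n\asymp n^{-1/2}(Ln)^{d-1}$.*

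(b) *Every number in $[1/(2d),1/2]$ equals $a(K)$ for the unit ball $K$ of some norm on $\mathbb R^d$.*

(c) *For the operator norm on symmetric $k\times k$ matrices, where $k\ge2$ and $d=k(k+1)/2$, one has $a(K)=1/(2k)$.*

(d) *For a typical norm in the sense of Baire category, $\log(1/r_n)/\log n$ has lower limit $1/(2d)$ and upper limit $1/2$.*

COMMENTS. Part (a) covers every body with $C^2$ boundary, hence every polynomial norm, as well as the $\ell_p$ norms with $1<p<\infty$. For these norms the exponent of Massart's Corollary 1 is optimal even for balls of a single radius. For $\mathscr S(K)$, the exponent of his Kiefer-type Corollary 2 is never optimal. We make no VČ assumption, and $\mathscr T(K)$ need not be a VČ class when $d=3$ [Naszódi and Taschuk (2010)].

The proof of Theorem 1 bounds a mean square over $(z,s)$, and the obstruction it finds can exceed the mean square discrepancy. Brandolini and Travaglini (2022) exhibit a piecewise $C^2$ planar body, not a polygon, and point sets whose root mean square discrepancy is $O(n^{1/5})$. For the same body our bound, on the scale of counts, is $cn^{1/4}(Ln)^{-1/2}$.

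There are two limitations. First, we do not determine the power of $Ln$; for Euclidean balls the bounds of Beck and Rio are closer to each other than ours. Second, Theorem 2 needs a bound on the radii. Indeed, a typical planar norm is $C^1$ [Klee (1959)], so its large balls approximate every half-plane; compare 1.2 with (d).

Section 2 relates the wet part to the Fourier transform of $\mathbb 1_K$. Theorem 1 is proved in Section 3. Section 4 supplies a coupling inequality, which is used in Section 5 to prove Theorem 2 and Corollary 1. Corollary 2 is proved in Section 6.

## 2. Wet parts and Fourier transforms.

We write $h_A$ for the support function of a convex body $A$, $A^\circ$ for its polar, and $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$. We use the following standard facts [see Schneider (2014)], in which the constants depend only on $d$:

- $|A-A|\le4^d|A|$.
- If the centroid of $A$ is $0$, then $|A||A^\circ|\le C$.
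- If $A=-A$, then $|A||A^\circ|\ge c$, and $E\subset A\subset\sqrt d\,E$ for some centered ellipsoid $E$.

NOTATION. For $\xi\in\mathbb R^d$ and $x$ interior to $K$, set

$$\operatorname{cap}(\xi)=\{y\in K:\ \xi\cdot y\ge h_K(\xi)-1\},\qquad K_x=(K-x)^\circ,\qquad D_x=(K-x)\cap(x-K).$$

Let $V(\xi)$, $p(x)$ and $u(x)$ be the volumes of these three sets. The set $x+D_x$ is the Macbeath region of $x$. Observe that

$$x\in\operatorname{cap}(\xi)\iff\xi\in K_x. \tag{2.1}$$

The first two lemmas are of a known kind. See Bárány and Larman (1988) for the comparison of $u$ and $v$, Arya, Arya, da Fonseca and Mount (2019) for caps and polarity, and Giannopoulos and Pafis (2026) for recent doubling inequalities. We prove the forms that we need.

LEMMA 1. *For $x$ interior to $K$,*
$$c/p(x)\le u(x)\le2v(x)\le C/p(x).$$
*Moreover $v(x)\le V\le Cv(x)$ on a subset of $K_x$ of volume $2^{-d}p(x)$. The constants depend only on $d$.*

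PROOF. Since $D_x^\circ=\operatorname{conv}(K_x\cup-K_x)\subset K_x-K_x$, we have $u\ge c/p$. A half-space containing $x$ contains at least half of $x+D_x$, so $u\le2v$.

Let $\xi_0$ be the centroid of $K_x$ and let $\xi\in(\xi_0+K_x)/2$. For every $\eta\in K_x$, the point $\xi+(\eta-\xi_0)/2$ lies in $K_x$. If $y\in\operatorname{cap}(\xi)$, then $\xi\cdot(y-x)\ge-1$, and therefore $(\eta-\xi_0)\cdot(y-x)\le4$. Thus $\operatorname{cap}(\xi)-x\subset4(K_x-\xi_0)^\circ$, which gives $V(\xi)\le C/p(x)$. Finally $v(x)\le V(\xi)$ by (2.1). Both remaining assertions follow. □

LEMMA 2. *There is $C_1\ge1$, depending only on $d$, such that*

$$w(t\varepsilon)\le C_1t\,w(\varepsilon)\qquad(t\ge1,\ \varepsilon>0). \tag{2.2}$$

*Moreover $w(4^d\varepsilon)\ge2w(\varepsilon)$ for $\varepsilon\le\varepsilon_0$.*

PROOF. Fix a direction and $\tau\ge1$. For $x$ interior to $K$, let $y$ be the nearer end of the chord through $x$ in this direction, and put $x'=y+(x-y)/\tau$.

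Both $y$ and $2x-y$ lie in $K$, so the form $\ell(\xi)=\xi\cdot(y-x)$ satisfies $|\ell|\le1$ on $K_x$. Since $y\in\partial K$, we have $\ell(\xi_1)=1$ for some $\xi_1\in K_x$. Put $b=x'-x$. The map $\xi\mapsto\xi/(1-\xi\cdot b)$ sends $K_x$ injectively into $K_{x'}$, with Jacobian $(1-\xi\cdot b)^{-d-1}$. On the subset $\xi_1+(K_x-\xi_1)/\tau$ of $K_x$ we have $\ell\ge1-2/\tau$, so that

$$1-\xi\cdot b=1-(1-1/\tau)\ell(\xi)\le3/\tau.$$

Hence $p(x')\ge3^{-d-1}\tau p(x)$, and Lemma 1 gives $v(x')\le C_1v(x)/\tau$. Off the midpoints of the chords, the map $x\mapsto x'$ is injective and divides volumes by $\tau$. Taking $\tau=C_1t$ gives (2.2).

A homothety $T$ with center in $K$ and ratio $\lambda\in\,]0,1]$ maps $K$ into $K$, so $v(Tx)\ge\lambda^dv(x)$. Write points of $K$ as $(1-\sigma)y$ with $y\in\partial K$. Then $v((1-\sigma)y)\ge\sigma^dv(0)\ge c\sigma^d$. So for $\varepsilon\le\varepsilon_0$ the wet part lies in $\{\sigma\le1/(8d)\}$. On this set the injective map $(1-\sigma)y\mapsto(1-4\sigma)y$ multiplies $v$ by at most $4^d$. Its Jacobian is $4((1-4\sigma)/(1-\sigma))^{d-1}\ge2$, which proves the last assertion. □

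LEMMA 3. *For $\varepsilon\le\varepsilon_0$, we have $|\{V>\varepsilon\}|\ge c\,w(\varepsilon)/\varepsilon^2$.*

PROOF. By Lemma 2, the set $F=\{\varepsilon<v\le4^d\varepsilon\}$ has volume at least $w(\varepsilon)$. Let $U=\{\varepsilon<V\le C\varepsilon\}$ with $C$ large. Consider the set of pairs $(x,\xi)\in F\times U$ satisfying (2.1). By Lemma 1 its measure is at least $c|F|/\varepsilon$. Integrating first in $x$, we see that its measure is at most $C\varepsilon|U|$. □

We now pass from caps to the Fourier transform. In the plane, estimates like (i) below are due to Podkorytov; see Brandolini and Travaglini (2022).

LEMMA 4.

(i) *For all $\xi$,* $\displaystyle\int_{1/2}^1|\hat{\mathbb 1}_K(s\xi)|^2ds\ge cV(\xi)^2$.

(ii) *For $\varepsilon\le\varepsilon_0$,* $\ |\{|\hat{\mathbb 1}_K|\ge c\varepsilon\}|\ge c\,(L(1/\varepsilon))^{-d}\,w(\varepsilon)/\varepsilon^2$.

PROOF. Let $\mu$ be the image of Lebesgue measure on $K$ under $y\mapsto h_K(\xi)-\xi\cdot y$, divided by $V(\xi)$. It is carried by $[0,\infty[$, and

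$$\mu[0,1]=1,\qquad\mu[0,t]\le t^d\quad(t\ge1). \tag{2.3}$$

The inequality comes from a homothety of ratio $1/t$ centered at a point of $K$ where $\xi\cdot y$ is maximal. Put $F_\mu(\zeta)=\int e^{2\pi i\zeta t}d\mu(t)$. Then $|\hat{\mathbb 1}_K(s\xi)|=V(\xi)|F_\mu(s)|$ for real $s$.

(i) Suppose that finite measures $\mu_k$ on $[0,\infty[$ satisfy (2.3) and that $F_{\mu_k}\to0$ in $L^2(1/2,1)$. By (2.3), a subsequence converges vaguely and as tempered distributions to a measure $\mu$ on $[0,\infty[$ with $\mu[0,1]\ge1$. The function $F_\mu$ is holomorphic in the upper half-plane, where it is $O((1+1/\operatorname{Im}\zeta)^d)$. Its distributional boundary value vanishes on $]1/2,1[$. Such a function vanishes identically [Hörmander (1983), Section 3.1]. This contradicts $F_\mu(i)>0$.

(ii) Let $V(\xi)>\varepsilon$. Then $F_\mu$ is entire, $|F_\mu|\le|K|/\varepsilon$ in the closed upper half-plane, and $F_\mu(i)\ge e^{-2\pi}$. Let $J=\{s\in\mathbb R:|F_\mu(s)|\ge e^{-2\pi-1}\}$. As $\log|F_\mu|$ is subharmonic and bounded above,

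$$1\le\int_{\mathbb R}\big(\log|F_\mu(s)|+2\pi+1\big)\frac{ds}{\pi(1+s^2)}\le C|J|\,L(1/\varepsilon).$$

Since $J=-J$, we get $\int_{J\cap]0,\infty[}s^{d-1}ds\ge c(L(1/\varepsilon))^{-d}$. Thus, for each unit vector $\theta$,

$$\int_0^\infty\mathbb 1\big\{|\hat{\mathbb 1}_K(\rho\theta)|\ge e^{-2\pi-1}\varepsilon\big\}\rho^{d-1}d\rho\ge c(L(1/\varepsilon))^{-d}\sup\{\rho^d:V(\rho\theta)>\varepsilon\}.$$

Integrate over $\theta$ and apply Lemma 3. □

The next lemma goes in the opposite direction. It combines the covering by Macbeath regions of Ewald, Larman and Rogers (1970) with the usual partition of unity for a slowly varying metric [Hörmander (1983), Section 1.4].

LEMMA 5 (Regularization). *For $\varepsilon\le\varepsilon_0$ there are a smooth function $f$ and a positive function $H_0$, nonincreasing along rays from $0$, such that*

$$\mathbb 1_{\{v>\varepsilon\}}\le f\le\mathbb 1_K,\qquad|\hat f|\le H_0,\qquad\int H_0\le C\,L(1/\varepsilon)\,w(\varepsilon)/\varepsilon.$$

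PROOF. If $0<\lambda<1$ and $y\in x+\lambda D_x$, then

$$(1-\lambda)D_x\subset D_y\subset(1+\lambda)D_x. \tag{2.4}$$

The first inclusion follows from the convexity of $D_x$. For the second, note that $x^*=x-(y-x)/\lambda$ lies in $K$ and that $x\pm z/(1+\lambda)=(\lambda x^*+y\pm z)/(1+\lambda)$.

*The covering.* Choose a maximal family $y_1,\dots,y_m$ in $\{v>\varepsilon\}$ such that the sets $y_i+D_i/10$ are disjoint, where $D_i=D_{y_i}$. We may assume $\varepsilon_0<v(0)$, so that $m\ge1$. By (2.4) and Lemma 1, $v$ is comparable with $|D_i|$ on $y_i+D_i/10$, and it exceeds $c\varepsilon$ there. Splitting dyadically according to the value of $v$ and using (2.2), we get

$$m\le C\int_{\{v>c\varepsilon\}}\frac{dx}{v(x)}\le C\,L(1/\varepsilon)\,\frac{w(\varepsilon)}{\varepsilon}. \tag{2.5}$$

If $v(x)>\varepsilon$, then $x+D_x/10$ meets some $y_i+D_i/10$. By (2.4), $D_x\subset\frac{11}9D_i$, and so $x\in y_i+D_i/4$.

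Call $j$ a neighbor of $i$ if $y_j+D_j/2$ meets $y_i+D_i/2$. In that case $D_i/3\subset D_j\subset3D_i$ and $y_j+D_j/10\subset y_i+3D_i$. Comparing volumes shows that $i$ has at most $90^d$ neighbors.

*The partition of unity.* Choose coordinates in which $D_i$ lies between the balls of radii $1$ and $\sqrt d$. Convolve the indicator of $y_i+\frac38D_i$ with a fixed smooth probability density supported in the ball of radius $1/8$. The resulting function $\varphi_i$ takes values in $[0,1]$, equals $1$ on $y_i+D_i/4$ and vanishes off $y_i+D_i/2$. Its directional derivatives satisfy $|\partial_z^k\varphi_i|\le C$ for $z\in3D_i$ and $k\le d+1$. Set

$$\psi_i=\varphi_i\prod_{j<i}(1-\varphi_j),\qquad f=\sum_i\psi_i=1-\prod_i(1-\varphi_i).$$

Then $\mathbb 1_{\{v>\varepsilon\}}\le f\le\mathbb 1_K$. Only the neighbors of $i$ affect $\psi_i$, so $|\partial_z^{d+1}\psi_i|\le C$ for $z\in D_i$. Integration by parts gives

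$$|\hat\psi_i(\xi)|\le C|D_i|\,(1+h_{D_i}(\xi))^{-d-1}.$$

The right side has integral $C|D_i||D_i^\circ|\le C$. Let $H_0$ be the sum of these majorants and use (2.5). □

*Why the wet part?* The following is only a guide to the proofs, and it ignores logarithms. By Lemmas 3 and 4, the bridge has at least $w(\varepsilon)/\varepsilon^2$ independent components of size $\varepsilon$ or more. A configuration of $n$ points cannot follow many more than $n$ of them, which forces an error $\sqrt n\,\varepsilon_n$.

Conversely, discarding the wet part costs $\sqrt{w(\varepsilon)}$. By Lemma 5, what remains has a Fourier transform of $L^1$ norm $w(\varepsilon)/\varepsilon$, and it can be coupled at cost $w(\varepsilon)/(\varepsilon\sqrt n)$. At $\varepsilon=\varepsilon_n$ all three quantities coincide.

## 3. Lower bounds for empirical processes.

We compare the number of configurations with a Gaussian small ball probability. This principle is familiar in quantization, and Huang, Lin, Wang and Pang (2026) use it for quadrants. Averaging over translations and dilations by means of the Fourier transform is Beck's method.

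PROOF OF THEOREM 1. Let $\sigma$ be the uniform law on $[1/2,1]$ in case (i), and the unit mass at $1$ in case (ii). Let $Q=[-R,R+1]^d$, and let $\mathscr H=L^2(Q\times[1/2,1],dz\otimes\sigma)$ with norm $\|\cdot\|$. We regard $Z_n$ and $B$ as elements of $\mathscr H$ through $(z,s)\mapsto z+sK$. The supremum to be bounded is at least $|Q|^{-1/2}\|Z_n-B\|$.

Define $T:L^2(P)\to\mathscr H$ by $Tg(z,s)=\int_{z+sK}g\,dP$. This integral vanishes for $z\notin Q$. Extending $g$ by zero and using Plancherel's formula,

$$\|Tg\|^2=\int|\hat g(\xi)|^2m(\xi)\,d\xi,\qquad m(\xi)=\int s^{2d}|\hat{\mathbb 1}_K(s\xi)|^2d\sigma(s). \tag{3.1}$$

*Choice of frequencies.* Put $M=4(3d+1)nLn$ and $\varepsilon=\varepsilon_n/t$. Here $t=C_2Ln$ in case (i), $t=C_2(Ln)^{d+1}$ in case (ii), and $C_2$ is a large constant. By (1.1) and (2.2),

$$w(\varepsilon)/\varepsilon^2\ge nt/C_1.$$

For $n\ge n_0$ we also have $\varepsilon\le\varepsilon_0$ and $L(1/\varepsilon)\le2Ln$. Use Lemmas 3 and 4(i) in case (i), and Lemma 4(ii) in case (ii). For $C_2$ large enough, they give a set $E$ with $|E|=M+1$ on which $m\ge\eta^2$, where $\eta=c\varepsilon$.

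*A small ball estimate.* The quadratic form $g\mapsto\int_E|\hat g|^2$ defines an operator $\Lambda$ on the real space $L^2(P)$, with $0\le\Lambda\le I$. For an orthonormal basis $(g_j)$, Parseval's identity gives $\sum_j|\hat g_j(\xi)|^2=1$ for all $\xi$. Hence $\operatorname{tr}\Lambda=M+1$. Let $\Pi$ be the projection onto the functions of mean zero. The eigenvalues $\lambda_j$ of $\Pi\Lambda\Pi$ lie in $[0,1]$, and their sum is at least $M$.

The covariance operator of $B$ is $T\Pi T^*$. It has the same nonzero eigenvalues as $\Pi T^*T\Pi$, which dominates $\eta^2\Pi\Lambda\Pi$ by (3.1). By the min-max principle, $\|B\|^2$ is stochastically larger than $\eta^2\sum_j\lambda_j\gamma_j^2$, where the $\gamma_j$ are independent standard normal variables.

By Anderson's (1955) inequality, a centered Gaussian measure gives a ball the largest mass when its center is $0$. Also $\log(1+2\lambda)\ge\lambda$ on $[0,1]$. So for every $y\in\mathscr H$,

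$$\Pr\big(\|B-y\|\le\tfrac12\eta\sqrt M\big)\le e^{M/4}\prod_j(1+2\lambda_j)^{-1/2}\le e^{-M/4}. \tag{3.2}$$

*Counting configurations.* Divide $[0,1]^d$ into cubes of side $n^{-3}$ and move each $x_j$ to the center of its cube. For $s\le1$ we have $|sK\triangle(sK+b)|\le C|b|$. So each $\delta_{x_j}$ moves by at most $Cn^{-3/2}$ in $\mathscr H$, and $Z_n$ moves by at most $C/n$.

The modified process takes its values in a fixed set of at most $n^{3dn}$ elements. Apply (3.2) to each of them. Outside an event of probability at most $n^{3dn}e^{-M/4}=n^{-n}$,

$$\|Z_n-B\|\ge\tfrac12\eta\sqrt M-C/n\ge c\,r_n\sqrt{Ln}/t-C/n.$$

Since $r_n\ge n^{-1/2}$, the last term is negligible for $n\ge n_0$. □

## 4. A coupling inequality for sums of bounded vectors.

The regions in Lemma 5 have many shapes and orientations, so we need a coupling that is not tied to one dyadic partition. We use the martingale embedding method of Eldan, Mikulincer and Zhai (2020), with an estimate in operator norm in place of their estimate in Hilbert–Schmidt norm. In this section the constants are absolute and $\|\cdot\|$ is the operator norm.

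THEOREM 3. *Let $X_1,\dots,X_n$ be independent centered random vectors in the unit ball of a real separable Hilbert space. Let $a_1,\dots,a_N$ lie in the same ball, with $N\ge\max(n,4)$. Then the vector $Y=(\langle a_l,\sum_jX_j\rangle)_{l\le N}$ can be coupled with a centered Gaussian vector $Y'$ of the same covariance so that*

$$\Pr\big(\max_l|Y_l-Y'_l|>C(LN)^{5/2}\big)\le CN^{-2}.$$

After projecting onto the span of the $a_l$, we may work in $\mathbb R^q$ with $q\le N$. The first lemma is an embedding by binary splitting, as in Dubins (1968).

LEMMA 6. *Let $X$ be a centered random vector with $|X|\le1$. There are a real Brownian motion $\beta$, a stopping time $\tau$ and a predictable vector process $(e_t)$, with $|e_t|=\mathbb 1_{\{0<t<\tau\}}$ for almost every $t$, such that $\int_0^\infty e_t\,d\beta_t$ has the law of $X$ and $\Pr(\tau>2k)\le2^{-k}$ for all integers $k\ge0$.*

PROOF. Represent $X$ as a function of independent symmetric signs $\theta_1,\theta_2,\dots$. The martingale $M_k=E(X\mid\theta_1,\dots,\theta_k)$ starts at $0$, stays in the unit ball and converges to $X$. Its increments have the form $\theta_kb_k(\theta_1,\dots,\theta_{k-1})$.

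We now generate the signs from $\beta$. Put $\tau_0=0$, and let $\tau_k$ be the first time $t\ge\tau_{k-1}$ at which $|\beta_t-\beta_{\tau_{k-1}}|=|b_k|$. Let $\theta_k$ be the sign of this increment, or a fresh independent sign if $b_k=0$. Put $e_t=b_k/|b_k|$ on $]\tau_{k-1},\tau_k]$, $e_t=0$ at all other times, and $\tau=\lim\tau_k$.

The martingale $U_t=\int_0^te\,d\beta$ equals $M_k$ at time $\tau_k$. Between $\tau_{k-1}$ and $\tau_k$ it stays on the segment with ends $M_{k-1}\pm b_k$, so $|U_t|\le1$. Since $|U_t|^2-t\wedge\tau$ is a martingale, $E((\tau-t)^+\mid\mathscr F_t)\le1$. Markov's inequality gives $\Pr(\tau>t+2)\le\frac12\Pr(\tau>t)$. □

LEMMA 7. *Let $e_1,\dots,e_n$ be independent random vectors in the unit ball of $\mathbb R^q$, with $n,q\le N$ and $N\ge4$. Put $A=\sum_je_je_j^{T}$ and $\Sigma=EA$. Then*

$$\Pr\big(\|A^{1/2}-\Sigma^{1/2}\|>C(LN)^{3/2}\big)\le2N^{-4}.$$

PROOF. We use the matrix Bernstein inequality [Tropp (2012)]. If $\Xi_j$ are independent centered symmetric $q\times q$ matrices with $\|\Xi_j\|\le b$ and $\|\sum E\Xi_j^2\|\le\nu$, it states that

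$$\Pr\Big(\Big\|\sum\Xi_j\Big\|\ge y\Big)\le2q\exp\big(-y^2/(2\nu+2by/3)\big).$$

Let $\lambda=4\sqrt{LN}$ and $s\ge\lambda$. Put $\Gamma=(\Sigma+s^2)^{-1/2}$ and $\Xi_j=\Gamma(e_je_j^T-Ee_je_j^T)\Gamma$. Since $|\Gamma e_j|^2\le s^{-2}$ and $\Gamma\Sigma\Gamma\le I$, we may take $b=\nu=s^{-2}$. With $y=\lambda/s$ the bound is at most $2Ne^{-3\lambda^2/8}=2N^{-5}$.

Apply this to $s=2^k\lambda$ for $1\le2^k\le N$. With probability at least $1-2N^{-4}$ we obtain

$$\pm(A-\Sigma)\le(2\lambda/s)(\Sigma+s^2)\qquad\text{for all }s\in[\lambda,N\lambda]. \tag{4.1}$$

By functional calculus,

$$A^{1/2}-\Sigma^{1/2}=\frac2\pi\int_0^\infty s^2\big[(\Sigma+s^2)^{-1}-(A+s^2)^{-1}\big]\,ds.$$

The norm of the integrand is always at most $\min(1,N/s^2)$. For $4\lambda\le s\le N\lambda$, (4.1) places $(A+s^2)^{-1}$ between the two matrices $(1\pm2\lambda/s)^{-1}(\Sigma+s^2)^{-1}$, so the norm is at most $4\lambda/s$. The integral therefore has norm at most $4\lambda+4\lambda LN+1/\lambda$. □

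PROOF OF THEOREM 3. Apply Lemma 6 independently to each $X_j$. This realizes $\sum_jX_j$ as the limit of $S_t=\sum_j\int_0^te^j\,d\beta^j$. Put $A_t=\sum_je_t^j(e_t^j)^T$ and $\Sigma_t=EA_t$.

Let $\pi_t$ be the projection onto the range of $A_t$, and let $W'$ be an independent Brownian motion in $\mathbb R^q$. Define $dW=A_t^{-1/2}dS_t+(I-\pi_t)\,dW'$, where the inverse is taken on the range. By Lévy's theorem $W$ is a Brownian motion, and $S_\infty=\int_0^\infty A_t^{1/2}dW_t$. The vector $G=\int_0^\infty\Sigma_t^{1/2}dW_t$ is Gaussian, with the same covariance as $S_\infty$.

Put $\Delta_t=A_t^{1/2}-\Sigma_t^{1/2}$ and $t_0=10LN$. We always have $\|\Delta_t\|^2\le N$ and $\|\Delta_t\|^2\le\operatorname{tr}A_t+\operatorname{tr}\Sigma_t$. By Lemmas 7 and 6,

$$E\int_0^{t_0}\|\Delta_t\|^2\mathbb 1_{\{\|\Delta_t\|>C(LN)^{3/2}\}}dt+E\int_{t_0}^\infty\|\Delta_t\|^2dt\le2t_0N^{-3}+CN2^{-t_0/2}\le CN^{-2}.$$

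Hence $J=\int_0^\infty\|\Delta_t\|^2dt$ exceeds $J_0=C(LN)^4$ with probability at most $CN^{-2}$. The continuous martingale $\langle a_l,\int\Delta\,dW\rangle$ has total quadratic variation at most $J$, so

$$\Pr\big(|\langle a_l,S_\infty-G\rangle|>y,\ J\le J_0\big)\le2e^{-y^2/(2J_0)}.$$

Take $y^2=6J_0LN$ and sum over $l$. □

## 5. Strong approximations for empirical processes.

PROOF OF THEOREM 2.

*Reduction to a finite class.* Let $\delta=n^{-8}$, and let $Q$ be as in Section 3. Let $\mathscr S'$ consist of the sets $z'+s'K$ with $z'\in(\delta/R)\mathbb Z^d$ at distance at most $1$ from $Q$ and $s'\in\delta\mathbb Z\cap[\delta,2]$. It has at most $n^C$ elements.

Suppose that $S=z+sK\in\mathscr S(K)$ meets the unit cube, so that $z\in Q$. Choose a grid point $z'$ with $\pm(z-z')\in\delta K$, and $s'\in\delta\mathbb Z$ with $s'\le s<s'+\delta$. Then

$$S^-=z'+(s'-\delta)K\ \subset\ S\ \subset\ z'+(s'+2\delta)K=S^+,\qquad|S^+\setminus S^-|\le C\delta, \tag{5.1}$$

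where $S^-=\varnothing$ if $s'\le\delta$.

The same construction with an arbitrary mesh shows that the class $\tilde{\mathscr S}$ of all sets $z+sK$ with $0<s\le2$, together with $\varnothing$, has polynomial covering numbers. By Dudley's (1967) entropy bound, a bridge indexed by $\tilde{\mathscr S}$ exists, and

$$E\sup_{P(S\triangle S')\le C\delta}|B(S)-B(S')|\le C\sqrt{\delta Ln}\le Cn^{-3}. \tag{5.2}$$

Take $f$ and $H_0$ from Lemma 5 with $\varepsilon=\varepsilon_n$. By (1.1),

$$\Theta:=\int H_0\le Cn\varepsilon_nLn.$$

For $S=z+sK\in\mathscr S'$ write $\mathbb 1_S=f_S+g_S$, where $f_S(x)=f((x-z)/s)$. Then $0\le g_S\le1$ and

$$nPg_S^2\le2^dn\,w(\varepsilon_n)=2^d(n\varepsilon_n)^2. \tag{5.3}$$

*Control of the smooth parts.* Put

$$H(\xi)=\sum_{0\le l\le1+\log_2(1/\delta)}2^{(1-l)d}H_0(2^{-l}\xi).$$

Since $H_0$ is nonincreasing along rays, $|\hat f_S|\le H$ for all $S\in\mathscr S'$. Moreover $\int H\le C\Theta Ln$ and $\int|\hat f_S|\le\Theta$.

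Regard $L^2(\mathbb R^d;\mathbb C)$ as a real Hilbert space, and set

$$\Phi(x)(\xi)=\sqrt{H(\xi)}\,e^{-2\pi i\xi\cdot x},\qquad a_S=\hat f_S/\sqrt H.$$

By Fourier inversion, $f_S(x)=\langle a_S,\Phi(x)\rangle$. Also $|a_S|^2\le\Theta$ and $|\Phi(x)|^2\le C\Theta Ln$.

To handle the time parameter, index coordinates by the dyadic intervals of integers in $]0,2^{\lceil\log_2n\rceil}]$. Let $\alpha_j$ be the indicator vector of the intervals containing $j$. Let $\alpha'_k$ be the indicator vector of the intervals in the binary decomposition of $]0,k]$. Then $\langle\alpha'_k,\alpha_j\rangle=\mathbb 1_{\{j\le k\}}$, and both vectors have squared norm at most $CLn$. Thus

$$Y_{k,S}:=\sum_{j\le k}(f_S(x_j)-Pf_S)=\Big\langle\alpha'_k\otimes a_S,\ \sum_{j\le n}\alpha_j\otimes(\Phi(x_j)-P\Phi)\Big\rangle.$$

The norm of the first vector times the norm of any one summand is at most $C\Theta(Ln)^{3/2}$, with uniform bounds on each factor. After rescaling, Theorem 3 applies with $n\le N\le n^C$. It couples $Y$ with a Gaussian vector $Y'$ of the same covariance so that, with probability at least $1-Cn^{-2}$,

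$$\max_{k\le n,\ S\in\mathscr S'}|Y_{k,S}-Y'_{k,S}|\le C\Theta(Ln)^4\le Cn\varepsilon_n(Ln)^5. \tag{5.4}$$

*Construction of the bridges.* Consider independent bridges $B_1,\dots,B_n$ indexed by $\tilde{\mathscr S}$, extended to the finitely many functions $f_S$ with covariance $P(gg')-Pg\,Pg'$. They form a random element of a Polish space, and $(\sum_{j\le k}B_j(f_S))_{k,S}$ has the law of $Y'$.

Two laws on products of Polish spaces that share a marginal can be glued along it. Also, a prescribed joint law with the sample can be realized on $\Omega$ by means of the independent uniform variable. These are the lemmas of Berkes–Philipp and of Skorohod [Massart (1989), Lemmas 5 and 6]. Gluing along $Y$ and then along $Y'$, we may assume that the $B_j$ are defined on $\Omega$ and that $Y'_{k,S}=\sum_{j\le k}B_j(f_S)$.

*Control of the wet parts.* Put $B_j(g_S)=B_j(S)-B_j(f_S)$. Recall that $n\varepsilon_n\ge1$. By (5.3), Bernstein's inequality and the Gaussian tail bound, with probability at least $1-Cn^{-2}$,

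$$\max_{k\le n,\ S\in\mathscr S'}\Big(\Big|\sum_{j\le k}(g_S(x_j)-Pg_S)\Big|+\Big|\sum_{j\le k}B_j(g_S)\Big|\Big)\le Cn\varepsilon_nLn. \tag{5.5}$$

*Conclusion.* Write $\mathcal E_k=\sqrt k\,Z_k-\sum_{j\le k}B_j$. By (5.2) and Markov's inequality, the oscillations of $B_1,\dots,B_n$ in (5.2) have sum at most $1$, with probability at least $1-Cn^{-2}$. On this event (5.1) gives

$$\mathcal E_k(S^-)-Cn\delta-1\le\mathcal E_k(S)\le\mathcal E_k(S^+)+Cn\delta+1.$$

Sets that miss the unit cube contribute nothing. Since $n\varepsilon_n=\sqrt n\,r_n$, the theorem follows from (5.4) and (5.5). □

PROOF OF COROLLARY 1. The negative assertions follow from Theorem 1. The first positive assertion follows from Theorem 2 and the Borel–Cantelli lemma, after splitting the auxiliary uniform variable into countably many independent ones.

For the Kiefer form, apply Theorem 2 independently on each block $]2^l,2^{l+1}]$ with $2^l\ge n_0$, and use arbitrary independent bridges for the finitely many remaining indices. Almost surely, the maximal error on the $l$th block is $O(2^l\varepsilon_{2^l}\,l^5)$. For $n_0\le k\le n$ we have $\varepsilon_k\ge\varepsilon_n$, so (1.1) and (2.2) give

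$$k\varepsilon_k=w(\varepsilon_k)/\varepsilon_k\le C_1w(\varepsilon_n)/\varepsilon_n=C_1n\varepsilon_n.$$

Summing over the blocks with $2^l\le n$ gives an error $O(n\varepsilon_n(Ln)^6)$. It remains to divide by $\sqrt n$. □

## 6. Rates for particular norms.

In this section constants may depend on $K$. By (1.1),

$$w(\varepsilon)=\varepsilon^{\beta+o(1)}\quad\text{implies}\quad a(K)=\frac{\beta}{2(2-\beta)}. \tag{6.1}$$

By Lemma 1 and (2.2), $w(\varepsilon)\asymp|\{u\le\varepsilon\}|$. In particular, $w(\varepsilon)=O(\varepsilon^\beta)$ whenever $\int_Ku^{-\beta}<\infty$.

PROOF OF COROLLARY 2.

*Part* (a). For every convex body and small $\varepsilon$,

$$c\,\varepsilon(L(1/\varepsilon))^{d-1}\le w(\varepsilon)\le C\varepsilon^{2/(d+1)},$$

and the left side gives the true order for polytopes [Bárány and Larman (1988)]. The ratio $w(\varepsilon)/\varepsilon^{2/(d+1)}$ converges to the affine surface area times a positive constant depending only on $d$ [Schütt and Werner (1990)]. Insert these estimates in (1.1).

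*Part* (b). The two endpoints are covered by (a). Let $0<\alpha<1$. Let $\mathscr C\subset[-1/2,1/2]$ be a symmetric self-similar Cantor set of dimension $\alpha$, with its natural probability measure $\gamma$. For $0<\rho\le1$ we have $\gamma[y-\rho,y+\rho]\asymp\rho^\alpha$ when $y\in\mathscr C$, and the $\rho$-neighborhood of $\mathscr C$ has length $\asymp\rho^{1-\alpha}$.

The function $g(y)=\int|y-y'|\,d\gamma(y')$ is even and convex, and $0\le g\le1$ on $[-1,1]$. So

$$K=\Big\{(y,t)\in[-1,1]^{d-1}\times\mathbb R:\ |t|+\sum_ig(y_i)\le d\Big\}$$

is the unit ball of a norm. The second difference

$$\Delta(y,z)=g(y+z)+g(y-z)-2g(y)=2\int(|z|-|y-y'|)^+d\gamma(y')$$

is even and convex in $z$. Let $\rho(y,h)$ be the largest $z\le1-|y|$ with $\Delta(y,z)\le h$.

Take an interior point $(y,t)$ with $t\ge0$, and put $h=d-t-\sum_ig(y_i)$. Let $E$ be the symmetric convex set of the $(z,\tau)$ such that $|z_i|\le1-|y_i|$ for all $i$ and $t\pm\tau+\sum_ig(y_i\pm z_i)\le d$. On $E$ we have $|\tau|\le d$, and the points of $E$ with $|\tau|\le1$ belong to $D_{(y,t)}$. Hence $E/d\subset D_{(y,t)}\subset E$. For fixed admissible $z$, the section of $E$ has length $(2h-\sum_i\Delta(y_i,z_i))^+$. By the convexity of $\Delta$,

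$$u(y,t)\asymp h\prod_{i<d}\rho(y_i,h). \tag{6.2}$$

The case $t\le0$ is symmetric.

We have $\Delta(y,z)\le C|z|^{1+\alpha}$, and $\Delta(y,z)=0$ for $|z|\le\operatorname{dist}(y,\mathscr C)$. Therefore

$$\rho(y,h)\ge c\min\big\{1-|y|,\ \max\big(h^{1/(1+\alpha)},\operatorname{dist}(y,\mathscr C)\big)\big\}.$$

For $1-\alpha<\beta<1$ and $h\le d$, this gives

$$\int_{-1}^1\rho(y,h)^{-\beta}dy\le Ch^{(1-\alpha-\beta)/(1+\alpha)}.$$

By (6.2), $\int_Ku^{-\beta}$ is finite whenever

$$1-\alpha<\beta<\beta_0:=1-\frac{(d-1)\alpha}{d+\alpha}.$$

Conversely, let $\eta$ be small. If $\operatorname{dist}(y,\mathscr C)\le\eta$ and $4\eta\le z\le1$, then $\Delta(y,z)\ge cz^{1+\alpha}$. So $\rho(y,h)\le C\eta$ for $h\le\eta^{1+\alpha}$. It follows that $u\le C\eta^{d+\alpha}$ on a set of volume at least

$$c\,\eta^{1+\alpha+(d-1)(1-\alpha)}=c\,\eta^{(d+\alpha)\beta_0}.$$

Thus $w(\varepsilon)=\varepsilon^{\beta_0+o(1)}$. As $\alpha$ ranges over $]0,1[$, $\beta_0$ ranges over $]2/(d+1),1[$. Now apply (6.1).

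*Part* (c). The function $u$ is invariant under orthogonal conjugation. So let $X=\operatorname{diag}(\lambda_i)$ be interior to $K$, and put $b_i=1-|\lambda_i|$ and $b=\operatorname{diag}(b_i)$.

If $-b\le Y\le b$, then $X\pm Y\in K$. Hence $D_X\supset b^{1/2}Kb^{1/2}$, and $u(X)\ge c\prod_ib_i^{(k+1)/2}$. Under Lebesgue measure on $K$ the eigenvalues have a bounded joint density. So $\int_Ku^{-\beta}<\infty$ for $\beta<2/(k+1)$.

Conversely, suppose without loss of generality that $\lambda_1=\|X\|$. If $Y\in D_X$, then $\pm Y\le I-X$. This gives $|Y_{11}|\le b_1$, $|Y_{1j}|\le\sqrt{2b_1}$ and $|Y_{ij}|\le2$. Hence $u(X)\le C(1-\|X\|)^{(k+1)/2}$, and $w(\varepsilon)\ge c\varepsilon^{2/(k+1)}$. Apply (6.1) with $\beta=2/(k+1)$.

*Part* (d). Let $K$ and $K'$ have volume at least $1/n$, with $|K\triangle K'|\le1/n$. On $K\cap K'$ their functions $v$ differ by at most $1/n$. So for $\varepsilon\ge1/n$,

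$$w_{K'}(\varepsilon)\le w_K(2\varepsilon)+1/n\le2w_K(2\varepsilon).$$

If $\varepsilon_n(K')=t\varepsilon_n(K)$ with $t\ge1$, then (1.1) and (2.2) give $t^2\le4C_1t$. By symmetry, $r_n(K)$ and $r_n(K')$ agree within a factor $4C_1$.

The bodies symmetric about $0$ form a Baire space under the Hausdorff metric. For each integer $m\ge1$, consider the sets

$$\{K:\ r_n(K)<n^{-1/2+1/m}\text{ for some }n>m\},$$
$$\{K:\ r_n(K)>n^{-1/(2d)-1/m}\text{ for some }n>m\}.$$

By (a) and the comparison just proved, the interior of the first contains all symmetric polytopes, and the interior of the second contains all symmetric bodies with $C^2$ boundary. Both interiors are therefore dense. Since $n^{-1/2}\le r_n\le Cn^{-1/(2d)}$ for large $n$, every body in the intersection of all these interiors has the stated property. □
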